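# Mean Field Multi-Armed Bandit Games with Long-Lived Agents

Claude

*Autonomous unpublished manuscript*

In a multi-armed bandit game, many agents run a bandit policy, and the reward of an arm depends on the fraction of agents who pull it. Gummadi, Johari, Schmit and Yu proved that the mean field dynamics converge to a unique steady state if $\beta(1+L)<1$, where $\beta$ is the survival probability and $L$ is the Lipschitz constant of the rewards. This confines $L$ to order $1/T$, where $T=1/(1-\beta)$ is the mean lifetime.

We show that for Thompson sampling and $\varepsilon$-greedy the lifetime can be removed from the condition. If mean rewards have a density at most $\kappa$ across the population, then $\kappa L\le c$ gives uniqueness and geometric convergence for every $\beta$. This is optimal up to the constant $c$. For arbitrary policies and mean rewards in $[\epsilon,1-\epsilon]$, we show that the critical value of $L$ is asymptotic to $\sqrt{8\epsilon(1-\epsilon)/T}$, and we determine it for every $\beta$ when $1/\epsilon$ is an integer. Under each condition, the system with $m$ agents stays within $O(m^{-1/2})$ of the mean field model, uniformly in time.

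*Key words:* Multi-armed bandits; Mean field steady state; Thompson sampling

---

## 1. Introduction

Bandit policies are designed for stationary environments, yet they are often run by agents whose choices affect one another. Gummadi, Johari, Schmit and Yu [9] asked when such a population settles down. In their model each agent survives a period with probability $\beta$, and win probabilities are $L$-Lipschitz in the population profile. Their main theorem states that if $\beta(1+L)<1$, there is a unique *mean field steady state* (MFSS), which attracts every initial condition. They left open the problem of improving this condition.

The condition reads $L<1/(T-1)$, so it is most restrictive when agents live long enough to learn. Its proof treats one changed reward as if it could change all of an agent's later actions. We instead measure how a whole age cohort responds to the history it has lived through. An agent of age $s$ amplifies a small perturbation by a factor of order at most $\sqrt s$. Under a good learning policy, only a fraction of order $1/\sqrt s$ of the cohort is still undecided, and the two factors cancel.

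We prove the following results.

1. *A condition free of the lifetime.* For a class of policies that contains Thompson sampling and $\varepsilon$-greedy, $\kappa L\le c$ implies uniqueness and global convergence for all $\beta$ (Theorem 1). The externalities may have either sign.

2. *The threshold for arbitrary policies.* For win probabilities in $[\epsilon,1-\epsilon]$, we give a threshold $L^*(\beta,\epsilon)$ below which the same conclusions hold for every policy (Theorem 2). At $\epsilon=0$ it is the threshold of [9]. For $\epsilon>0$ it has order $T^{-1/2}$.

3. *Approximation.* Under either condition, the finite agent system is within $O(m^{-1/2})$ of the mean field model at all times (Theorem 3). The corresponding theorem of [9] assumes $\beta(1+L)<1$ and states no rate.

4. *Tightness.* The threshold $L^*$ is exact when $\epsilon=0$ or $1/\epsilon$ is an integer, and asymptotically exact otherwise. The condition on $\kappa L$ is optimal up to a constant. Negative externalities and a positively sensitive policy do not imply convergence, which answers a second question of [9] in the negative.

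Section 2 reviews earlier work, and Sections 3 and 4 give the model and our hypotheses. Section 5 reduces convergence to a bound on cohort responses, which Section 6 establishes. Section 7 treats finite systems and Section 8 treats tightness. Two technical proofs are in the appendix.

## 2. Related work

We draw on two lines of research: learning in large populations, and the analysis of bandit policies.

The model and the existence of an MFSS are due to [9]; see [13] for an application. The condition of [9] is akin to Butkovsky's one-step criterion for nonlinear Markov chains [5], which has multi-step versions [15]. Wang and Jia [17] study continuous rewards without regeneration. They prove convergence for a logit policy when $L$ times the inverse temperature is small. Our results need no smoothness of the policy. Fudenberg and He [6] show that steady states of patient, long-lived Bayesian learners approach equilibrium, whereas we ask whether a steady state is reached. The idea that heterogeneity can rule out multiple equilibria is familiar in economics [10], and our use of a density bound resembles the margin condition of [14].

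Our analysis of Thompson sampling borrows from Agrawal and Goyal [1, 2] the use of the beta–binomial identity, and the device of counting rounds in which all rival samples are low. Kaufmann, Korda and Munos [11] bound the probability that the best arm is rarely pulled. Boone [3] studies asymptotic sampling rates in a fixed environment. We need a bound on the error in a single round that is uniform in the instance and allows drifting rewards. We obtain it through a change of measure in the spirit of Lai and Robbins [12], with peeling as in [7]. The likelihood ratio derivative [8] and the $\sqrt s$ bound that it yields are classical.

## 3. Model

The model is that of [9]. Throughout, $\|\cdot\|$ is the maximum norm and $v(p)=p(1-p)$.

**Arms, types and states.** There are $n\ge2$ arms, and $S$ is the simplex of distributions on them. An agent has a type $\theta\in[0,1]^n$ with law $W$. Her state $z=(w_i,l_i)_{i\le n}\in\mathbb Z_+^{2n}$ counts her wins and losses on each arm.

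**Policies.** In state $z$ an agent pulls arm $i$ with probability $\sigma(z,i)$. The *population profile* $f\in S$ lists the fractions of agents pulling each arm.

**Rewards.** A pull of arm $i$ wins with probability $Q(\theta(i),f(i))$, where $Q$ is measurable and
$$|Q(a,x)-Q(a,x')|\le L|x-x'|\qquad\text{for all }a,x,x'\in[0,1].$$

**Regeneration.** After each period, with probability $1-\beta\in(0,1)$, an agent's state is reset to $0$ and her type is redrawn from $W$. We write $T=1/(1-\beta)$ and $\pi_s=(1-\beta)\beta^s$.

**Schedules.** A *schedule* is an array $r=(r_j(i))_{0\le j<s,\,i\le n}$ of win probabilities. Under $\mathbb P_r$, one agent starts at $z_0=0$, follows $\sigma$ and never regenerates. In round $j$ she pulls an arm $a_j$ and wins with probability $r_j(a_j)$.

## 4. Examples

Theorem 1 has one hypothesis on the rewards and one on the policy. We state each with examples.

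### 4.1. Dispersed rewards

**Definition 1.** The rewards are *$\kappa$-dispersed* if, for each $f\in S$, the vector $(Q(\theta(i),f(i)))_{i\le n}$ with $\theta\sim W$ has a Lebesgue density bounded by $\kappa$.

Suppose $W$ has a density at most $\kappa_0$. Then $Q(a,x)=a/(1+Lx)$ is $\kappa_0e^L$-dispersed, and $Q(a,x)=(1-L)a+Lx$ with $L<1$ is $\kappa_0(1-L)^{-n}$-dispersed. Both families are simulated in [9].

### 4.2. Settling policies

For $q\in[0,1]^n$, let $\Delta$ be the gap between its two largest entries, and put
$$D=\min_i\min\{q_i,1-q_i\},\qquad \omega=\min\{\Delta,D\}.$$

**Definition 2.** A policy is *settling* if there are constants $A<\infty$ and $\eta\in(0,1/2]$ with the following property. For each $q$ with $\omega>0$ there is $\sigma_q\in S$ such that
$$\mathbb E_r\|\sigma(z_s,\cdot)-\sigma_q\|\le A(s\Delta\omega)^{-3/4}$$
for all $s\ge1$ and all schedules with $\max_j\|r_j-q\|\le\eta\omega$.

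*Thompson sampling* draws independent $\mathrm{Beta}(w_i+1,l_i+1)$ samples and pulls the arm with the largest one. The *$\varepsilon$-greedy* policy pulls a uniformly random arm with a fixed positive probability, and otherwise an arm of highest empirical mean. The next proposition is proved in Appendix A.1.

**Proposition 1.** *Thompson sampling is settling, with constants depending only on $n$. So is $\varepsilon$-greedy, with constants depending only on $n$ and the exploration probability.*

## 5. Mean field model and cohort responses

Let $\mu_t$ be the law of an agent's state and type at time $t$, and let $f_t=\int\sigma(z,\cdot)\,d\mu_t$. One period of play against $f_t$, followed by regeneration, gives $\mu_{t+1}=\mathcal T_\sigma(\mu_t)$. An MFSS is a fixed point $\mu^*$ of $\mathcal T_\sigma$ together with its profile $f^*$.

**Definition 3.** The game is *stable* if there are an MFSS and constants $C<\infty$ and $\lambda<1$ such that $d_{TV}(\mu_t,\mu^*)\le C\lambda^t$ for all $\mu_0$ and $t$. The MFSS is then unique.

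For a history $h=(h_0,\dots,h_{s-1})\in S^s$, let $r(\theta,h)$ be the schedule with entries $Q(\theta(i),h_j(i))$. The *response* of the cohort of age $s$ is
$$\Psi_s(h)(i)=\int\mathbb P_{r(\theta,h)}(a_s=i)\,dW(\theta).$$
Conditioning on the last regeneration gives
$$f_t=\sum_{s<t}\pi_s\Psi_s(f_{t-s},\dots,f_{t-1})+\beta^t\hat f_t, \tag{1}$$
where $\hat f_t\in S$ is the profile of the agents who have not regenerated. Likewise, $f$ is an MFSS profile exactly when it is a fixed point of
$$F(f)=\sum_{s\ge0}\pi_s\Psi_s(f,\dots,f).$$

We compare schedules in two ways. First, coupling two agents until their rewards differ gives
$$|\mathbb P_r(a_s=i)-\mathbb P_{r'}(a_s=i)|\le\min\{1,s\|r-r'\|\}. \tag{2}$$
In particular $F$ is continuous, so an MFSS exists by Brouwer's theorem, as in [9].

Second, suppose $r^x=r'+x(r-r')$ has entries in $(0,1)$. Differentiating the probability of each trajectory gives
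$$\frac{d}{dx}\mathbb P_{r^x}(a_s=i)=\mathbb E_{r^x}[\sigma(z_s,i)M_s],\qquad M_s=\sum_{j<s}\xi_j\frac{X_j-p_j}{v(p_j)}. \tag{3}$$
Here $X_j$ is the reward in round $j$, $p_j=r^x_j(a_j)$, and $\xi_j=r_j(a_j)-r'_j(a_j)$. The process $M$ is a martingale with mean zero.

**Lemma 1.** *Let $f^*$ be an MFSS profile. Suppose there are a constant $B\ge0$ and nonnegative numbers $g_s=O(s)$ with $\sum_s\pi_sg_s<1$ such that, for all $s$ and all $h,h'\in S^s$,*
$$\|\Psi_s(h)-\Psi_s(h')\|\le\Big(g_s+Bs\max_j\|h'_j-f^*\|\Big)\|h-h'\|. \tag{4}$$
*Then the game is stable. Moreover, if $\lambda\in(\beta,1)$ satisfies $\Gamma:=\sum_s\pi_sg_s\lambda^{-s}<1$, then $\|f_t-f^*\|\le\lambda^t/(1-\Gamma)$.*

*Proof.* Such a $\lambda$ exists by dominated convergence. Put $e_t=\|f_t-f^*\|$. Subtract (1) for the steady state from (1) for $\mu_t$, and apply (4) with $h'=(f^*,\dots,f^*)$. With empty maxima read as zero, this gives
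$$e_t\le\beta^t+\sum_{s<t}\pi_sg_s\max_{t-s\le j<t}e_j.$$
By induction, $e_t\le\lambda^t+\Gamma\lambda^t/(1-\Gamma)=\lambda^t/(1-\Gamma)$.

Now couple an agent started from $\mu_0$ with one started from $\mu^*$, using the same regenerations and the same new types. They agree at time $t$ if they have regenerated and no reward has differed since the last regeneration. Hence
$$d_{TV}(\mu_t,\mu^*)\le\beta^t+L\sum_{k=1}^t\beta^ke_{t-k}\le C\lambda^t.\qquad\square$$

## 6. Mean field steady state: Uniqueness and convergence

### 6.1. Settling policies

In the next theorem the lifetime affects only the speed of convergence. The profile approaches its limit on the time scale $T$.

**Theorem 1.** *Let $\sigma$ be settling. There is $c=c(n,A,\eta)>0$ such that, if the rewards are $\kappa$-dispersed and*
$$\kappa L\le c,$$
*then the game is stable for every $\beta\in(0,1)$. From every initial distribution, $\|f_t-f^*\|\le2\beta^{t/2}$.*

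*Proof.* Constants $C$ depend only on $n$, $A$ and $\eta$. Fix an MFSS profile $f^*$, and let $q_i=Q(\theta(i),f^*(i))$ with $\theta\sim W$. The pair $(\Delta,D)$ always equals one of the pairs $(q_i-q_j,q_k)$ or $(q_i-q_j,1-q_k)$ with $i\ne j$. Each of these has a density at most $\kappa$. Therefore
$$(\Delta,D)\text{ has a density at most }2n^3\kappa\text{ on }[0,1]^2. \tag{5}$$

Fix $s\ge1$, an arm $i$, and $h,h'\in S^s$. Put
$$\delta=L\|h-h'\|,\qquad\delta'=L\max_j\|h'_j-f^*\|,$$
and let $r=r(\theta,h)$ and $r'=r(\theta,h')$. We may assume $\delta>0$. We integrate $|\mathbb P_r(a_s=i)-\mathbb P_{r'}(a_s=i)|$ over three classes of types.

*Types with $\eta\omega<\delta+\delta'$.* By (5) they have mass at most $C\kappa(\delta+\delta')$. By (2) they contribute at most
$$C\kappa(\delta+\delta')\min\{1,s\delta\}\le C\kappa(1+s\delta')\delta.$$

*Types with $D<1/s$.* They have mass at most $C\kappa/s$, so by (2) they contribute at most $C\kappa\delta$.

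*The remaining types.* For $x\in[0,1]$, the schedule $r^x$ is within $\eta\omega$ of $q$. Thus Definition 2 applies to it, and $v(p_j)\ge D/4$. The increments of $M$ have conditional second moments at most $C\delta^2/D$ and fourth moments at most $C\delta^4/D^3$.

The Burkholder–Rosenthal inequality [4] bounds $\mathbb EM_s^4$, up to a universal constant, by the expected square of the predictable quadratic variation plus the sum of the fourth moments of the increments. Since $sD\ge1$,
$$\mathbb EM_s^4\le C\delta^4(s^2/D^2+s/D^3)\le C\delta^4s^2/D^2.$$

As $\mathbb EM_s=0$, we may replace $\sigma(z_s,i)$ in (3) by $\sigma(z_s,i)-\sigma_q(i)$, which has absolute value at most one. Put $\psi(u)=\min\{1,u^{-9/16}\}$. Hölder's inequality gives
$$\Big|\frac d{dx}\mathbb P_{r^x}(a_s=i)\Big|\le\big(\mathbb E|\sigma(z_s,i)-\sigma_q(i)|\big)^{3/4}(\mathbb EM_s^4)^{1/4}\le C\delta\sqrt{s/D}\;\psi(s\Delta\omega). \tag{6}$$
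We have $\psi(s\Delta\omega)\le\psi(s\Delta^2)+\psi(s\Delta D)$, and
$$\int_0^1\!\!\int_0^1\sqrt{s/D}\,\psi(s\Delta^2)\,d\Delta\,dD\le2\int_0^\infty\psi(u^2)\,du=18,$$
$$\int_0^1\!\!\int_0^1\sqrt{s/D}\,\psi(s\Delta D)\,dD\,d\Delta\le\int_0^1\frac{d\Delta}{\sqrt\Delta}\int_0^\infty\frac{\psi(u)}{\sqrt u}\,du=36.$$
By (5), this class contributes at most $C\kappa\delta$.

Hence (4) holds with $g_s=C\kappa L$ and $B=C\kappa L^2$. Choose $c$ so that $g_s\le1/4$, and take $\lambda=\sqrt\beta$. Then $\Gamma\le(1+\sqrt\beta)/4\le1/2$, and Lemma 1 completes the proof. $\square$

For an arbitrary policy, the same proof works with $\eta=1/2$ and with $\psi$ replaced by $1$ in (6). It gives $g_s=C\kappa L\sqrt s$. Since $\sum_s\pi_s\sqrt s\le\sqrt T$, we obtain the following.

**Corollary 1.** *There is $c'=c'(n)>0$ such that, for every policy, a game with $\kappa$-dispersed rewards and $\kappa L\le c'/\sqrt T$ is stable.*

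### 6.2. Arbitrary policies and type distributions

We now drop all assumptions on $\sigma$ and $W$. For $\epsilon\in(0,1/2)$, put $R=(1-\epsilon)/\epsilon$ and define operators on functions of a real variable by
$$P_\pm V(x)=(1-\epsilon)V(x\pm1)+\epsilon V(x\mp R).$$
Let
$$V_0(x)=|x|,\qquad V_{s+1}=\max\{P_+V_s,P_-V_s\},\qquad\gamma_s=\frac{V_s(0)}{2(1-\epsilon)}.$$
For $\epsilon=0$, let $\gamma_s=s$. In both cases set
$$L^*(\beta,\epsilon)=\Big(\sum_s\pi_s\gamma_s\Big)^{-1}.$$
Thus $L<L^*(\beta,0)$ is the condition $\beta(1+L)<1$.

**Theorem 2.** *Let $\epsilon\in[0,1/2)$, and let $Q$ take values in $[\epsilon,1-\epsilon]$. If $L<L^*(\beta,\epsilon)$, the game is stable for every $n$, $W$ and $\sigma$. Moreover,*
$$L^*(\beta,\epsilon)\ge\max\Big\{\frac1{T-1},\ 2\sqrt{\frac{v(\epsilon)}{T-1}}\Big\}, \tag{7}$$
*and for fixed $\epsilon>0$ we have $L^*(\beta,\epsilon)\sim\sqrt{8v(\epsilon)/T}$ as $\beta\to1$.*

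For example, at $T=200$ and $\epsilon=1/4$, the bound (7) allows $L=0.061$, while [9] requires $L<1/199$.

*Proof.* We verify (4) with $g_s=L\gamma_s$ and $B=0$. For $\epsilon=0$ this is (2), so let $\epsilon>0$.

Take schedules with entries in $[\epsilon,1-\epsilon]$ and with $\delta=\|r-r'\|>0$. In (3), put $Y_j=(1-\epsilon)M_j/\delta$. Given the past and $a_j$, the expectation of $V(Y_{j+1})$ has the form
$$pV\Big(Y_j+\frac\xi p\Big)+(1-p)V\Big(Y_j-\frac\xi{1-p}\Big),\qquad p\in[\epsilon,1-\epsilon],\quad|\xi|\le1-\epsilon.$$
If $V$ is convex, this is a sum of two perspective functions, so it is jointly convex in $(p,\xi)$. Its maximum over the rectangle is attained at a corner, where it equals $P_+V(Y_j)$ or $P_-V(Y_j)$.

Every $V_k$ is convex, so backward induction gives $\mathbb E|Y_s|\le V_s(0)$. Subtracting $1/2$ from $\sigma(z_s,i)$ in (3) bounds the derivative in absolute value by $\frac12\mathbb E|M_s|\le\delta\gamma_s$. Integrating over $x$ and $\theta$ proves (4).

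It remains to estimate $\gamma_s$. Choosing a maximizing operator at each step represents $V_s(0)$ as $\mathbb E|Y_s|$ for a martingale started at zero. Its increments are bounded, with conditional absolute mean $2(1-\epsilon)$ and conditional variance $R$. Hence
$$\gamma_s\le\min\Big\{s,\ \sqrt{s/(4v(\epsilon))}\Big\}.$$
Lemma 1 now gives stability. The bound (7) follows from $\sum_s s\pi_s=T-1$ and Jensen's inequality.

By the central limit theorem for martingale arrays, $Y_s/\sqrt{sR}$ is asymptotically standard normal. Its second moment is one, so its absolute mean converges, and $\gamma_s\sim\sqrt{s/(2\pi v(\epsilon))}$. Finally $\sum_s\pi_s\sqrt s\sim\sqrt{\pi T}/2$, which gives the asymptotic formula. $\square$

## 7. From finitely many agents to the mean field model

In the system with $m$ agents, rewards are determined by the realized profile $f_t^m$. Let $\mu^m_t$ be the empirical measure of states and types. Agents start in state $0$ with independent types, and $\mu_0$ is the corresponding law. We use the distance of [9],
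$$\rho(\mu,\mu')=\sup_{z,\Theta}|\mu(\{z\}\times\Theta)-\mu'(\{z\}\times\Theta)|,$$
where $\Theta$ ranges over the boxes in $[0,1]^n$.

**Theorem 3.** *Assume the hypotheses of Lemma 1; in particular, those of Theorem 1, Corollary 1 or Theorem 2 suffice. There is a constant $C$, depending on the game (including $\beta$) but not on $m$, such that*
$$\sup_{t\ge0}\mathbb E\big[\rho(\mu^m_t,\mu_t)+\|f^m_t-f_t\|\big]\le C/\sqrt m.$$

Unless $W$ is a point mass, the error already has this order at $t=0$.

*Proof.* Give each agent her own independent randomness: her regeneration times, her successive types, and two uniform variables per period. The first uniform selects the arm. The pull wins if the second is at most the win probability. Together with any sequence $h$ of profiles, this randomness determines her $(z_t,\theta_t,a_t)$. The finite system is obtained by taking $h=(f^m_j)_j$.

Consider the events $\{a_t=i\}$ and $\{z_t=z,\ \theta_t\in\Theta\}$. Let $\chi_t$ be the supremum, over these events and all deterministic $h$, of the absolute difference between the frequency among the $m$ agents and the probability. We pass to a measurable cover if necessary. The following lemma is proved in Appendix A.2.

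**Lemma 2.** $\sup_t\mathbb E\chi_t\le C/\sqrt m$.

Since $\chi_t$ is uniform in $h$, it also controls the random sequence $(f_j^m)_j$. Let $\pi_{t,s}=\pi_s$ for $s<t$ and $\pi_{t,t}=\beta^t$. Take $\lambda$, $\Gamma$ and $e_j$ from Lemma 1. Put
$$e^m_t=\|f^m_t-f_t\|,\qquad Z_t=\max_{j\le t}\lambda^{-j}e^m_j,\qquad Z_{-1}=0.$$
Decompose by age as in (1), and apply (4) with $h'$ the mean field history. This gives
$$\lambda^{-t}e^m_t\le\lambda^{-t}\chi_t+\Gamma_tZ_{t-1},\qquad\Gamma_t=\sum_{s\le t}\pi_{t,s}\lambda^{-s}\Big(g_s+Bs\max_{t-s\le j<t}e_j\Big).$$

By dominated convergence $\Gamma_t\to\Gamma<1$, so $\prod_t\max\{1,\Gamma_t\}$ is finite. Iterating
$$Z_t\le\max\{1,\Gamma_t\}Z_{t-1}+\lambda^{-t}\chi_t$$
yields $e^m_t\le C\sum_{j\le t}\lambda^{t-j}\chi_j$. The coupling used in Lemma 1 also gives
$$\rho(\mu_t^m,\mu_t)\le\chi_t+L\sum_{k=1}^t\beta^ke^m_{t-k}.$$
Taking expectations and applying Lemma 2 completes the proof. $\square$

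## 8. Tightness of the conditions

All examples in this section have two arms and are symmetric in them. We identify a profile with $x=f(1)$, so that $F$ maps $[0,1]$ to itself and $F(1/2)=1/2$. If $F(x)>x$ for some $x>1/2$, the intermediate value theorem gives a second MFSS.

### 8.1. Positive externalities

Let $\bar L(\beta,\epsilon)$ be the infimum of those $L$ for which some game with $Q\in[\epsilon,1-\epsilon]$ has more than one MFSS. Theorem 2 gives $\bar L\ge L^*$.

**Proposition 2.** *If $\epsilon=0$ or $1/\epsilon$ is an integer, then $\bar L=L^*$ for every $\beta$. For every fixed $\epsilon\in(0,1/2)$, $\bar L/L^*\to1$ as $\beta\to1$.*

*Proof.* For $p\in(\epsilon,1-\epsilon)$, let $Q(a,x)$ be the projection of $p+L(x-1/2)$ onto $[\epsilon,1-\epsilon]$. Let $c_s(p)$ be the derivative at $y=0$ of $\mathbb P(a_s=1)$ under the constant win probabilities $(p+y,p-y)$. It is a polynomial in $p$, and $|c_s(p)|\le s$ by (2). Thus $F'(1/2)=L\sum_s\pi_sc_s(p)$. Taking $p$ close to $1-\epsilon$, we obtain a second MFSS whenever
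$$L\sum_s\pi_sc_s(1-\epsilon)>1.$$
It remains to choose the policy.

For $\epsilon=0$, pull the arm with fewer losses, breaking ties by more wins and then uniformly. If the loss probabilities are $b_1$ and $b_2$, then
$$\mathbb P(a_s=1)=\tfrac12+\tfrac s2(b_2-b_1)+O((b_1+b_2)^2).$$
Hence $c_s(1)=s=\gamma_s$.

For $\epsilon>0$, pull the arm with the larger index $w_i-Rl_i$, breaking ties uniformly. Let $Y_s$ be the first index minus the second. At $p=1-\epsilon$, the martingale in (3) is $Y_s/(1-\epsilon)$. Therefore
$$c_s(1-\epsilon)=\frac{\mathbb EY_s^+}{1-\epsilon}=\frac{\mathbb E|Y_s|}{2(1-\epsilon)}.$$
The walk $Y$ moves by $P_+$ when positive, by $P_-$ when negative, and by their average at zero. The central limit argument in Theorem 2 gives $c_s(1-\epsilon)\sim\gamma_s$, which proves the asymptotic claim.

Now let $1/\epsilon$ be an integer, so that $R$ is an integer and $Y$ lives on $\mathbb Z$. Each $V_s$ is even, so $H_s=P_+V_s-P_-V_s$ is odd. We claim that $H_s(x)\ge0$ for all integers $x\ge1$.

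For $s=0$ we have $P_-V_0(x)=x\le P_+V_0(x)$, by Jensen's inequality. For the inductive step, write
$$V_{s+1}=P_-V_s+H_s^+=P_+V_s+H_s^-,$$
where $H_s^\pm$ are the positive and negative parts. The two operators commute, so
$$H_{s+1}=P_+H_s^+-P_-H_s^-.$$
At an integer $x\ge1$, the last term involves only $H_s^-(x-1)$ and $H_s^-(x+R)$, which both vanish. This proves the claim.

The walk therefore always uses a maximizing operator. Hence $\mathbb E|Y_s|=V_s(0)$ and $c_s(1-\epsilon)=\gamma_s$. $\square$

The case $\epsilon=0$ shows that the threshold of [9] cannot be raised without some further hypothesis.

**Proposition 3.** *For every $L\in(0,1/2]$ there are $\kappa$-dispersed rewards with $\kappa L\le5$ under which Thompson sampling has more than one MFSS for all $\beta$ close to one.*

*Proof.* Let $Q(a,x)=(1-L)a+Lx$, and let $W$ be uniform on
$$\{\theta\in[0,1]^2:|\theta(1)-\theta(2)|\le L/2\}.$$
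This set has area at least $7L/8$, so we may take $\kappa=32/(7L)$. At $x=0.9$, arm 1 is strictly better for every type. By Proposition 1 and bounded convergence, $F(0.9)\to1$ as $\beta\to1$. $\square$

### 8.2. Negative externalities

It is shown in [9, Theorem 3] that the MFSS is unique when $Q(a,\cdot)$ is strictly decreasing and the policy has *positive sensitivity to arm rewards* (PSAR). Convergence in that setting is left open.

For two arms, PSAR holds if, under constant win probabilities, $\mathbb P(a_s=1)$ is strictly increasing in $q_1$ and strictly decreasing in $q_2$ for each $s\ge1$. (We read the definition in [9] as applying to proper subsets of the arms, since no policy satisfies its strict inequality for the full set.)

**Proposition 4.** *Let $\beta=1/10$ and $Q(a,x)=1/(1+e^{480(x-1/2)})$. There is a PSAR policy for which $\mathcal T_\sigma$ has an orbit of period two. Thompson sampling also has such an orbit.*

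*Proof.* Use the randomized play-the-winner rule [18],
$$\sigma(z,1)=\frac{w_1+l_2+1}{w_1+l_1+w_2+l_2+2}.$$
Under constant win probabilities, $u_s=\mathbb P(a_s=1)\in(0,1)$ satisfies
$$(s+3)u_{s+1}=(s+2)u_s+u_sq_1+(1-u_s)(1-q_2).$$
The right side increases in $u_s$ and $q_1$ and decreases in $q_2$, all strictly. PSAR follows by induction. Both this rule and Thompson sampling have $u_1=\frac12+\frac16(q_1-q_2)$.

Suppose that for every $k\ge1$ the profile $k$ periods ago was $\frac12+(-1)^ky$. Write the resulting current profile, $\sum_s\pi_s\Psi_s$, as $\frac12+G(y)$. The function $G$ is continuous and odd, and $G(1/2)\le1/2$. The slope of $Q$ at $1/2$ is $-120$. Using the formula for $u_1$ at age one, and (2) at greater ages,
$$G'(0)\ge120\Big(\frac{\pi_1}3-\sum_{s\ge2}s\pi_s\Big)=\frac{16}{15}>1.$$
Hence $G(y)=y$ for some $y\in(0,1/2]$. The sequence $f_t(1)=\frac12+(-1)^ty$, $t\in\mathbb Z$, then reproduces itself, and the laws of state and type that it generates form an orbit of period two. $\square$

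## 9. Conclusion

The interaction strength that a bandit game is guaranteed to tolerate has three scales. It is of order $1/T$ in the worst case, of order $1/\sqrt T$ when win probabilities avoid zero and one, and of order one for settling policies with dispersed rewards. Each order is best possible.

The constant in Theorem 1 is small and has not been optimized, so the theorem does not explain the convergence seen at large $L$ in the simulations of [9]. We also have not obtained a lifetime-free condition for UCB, which is covered only by Theorem 2 and Corollary 1.

## Appendix A: Proofs

### A.1. Proposition 1

Generate rewards from independent uniform variables $U_{i,k}$: the $k$th pull of arm $i$, if made in round $j$, wins when $U_{i,k}\le r_j(i)$. Let $N_j(i)$ be the number of pulls of arm $i$ before round $j$, and let $\phi_j(i)$ be its Thompson sample in that round. Given the past, if the arm has $w$ wins in $N$ pulls, then
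$$\mathbb P(\phi_j(i)>y\mid\text{past})=\mathbb P(\mathrm{Bin}(N+1,y)\le w). \tag{8}$$

Let $\mathrm{kl}$ be the Bernoulli relative entropy. If $v\le\bar v$ between $p$ and $x$, then $\mathrm{kl}(p,x)\ge(p-x)^2/(2\bar v)$.

We use two facts about the partial sums $Y_N$ of independent Bernoulli$(x)$ variables. The maximal Chernoff bound states that
$$\mathbb P(Y_N\ge pN\text{ for some }N\ge K)\le e^{-K\,\mathrm{kl}(p,x)}\qquad(p\ge x), \tag{9}$$
and symmetrically for $p\le x$. The inequality of Zubkov and Serov [19] implies that
$$\mathbb P(Y_N\le w)\ge\Phi\Big(-\sqrt{2N\,\mathrm{kl}(w/N,x)}\Big)\qquad(w=0,\dots,N), \tag{10}$$
where $\Phi$ is the standard normal distribution function.

The next two lemmas concern Thompson sampling.

**Lemma 3.** *Let $0<x<y<1$, let $v\le\bar v$ on $[x,y]$, and suppose all win probabilities of arm $i$ are at most $x$. Then for every round $j$ and every $K\ge1$,*
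$$\mathbb P_r(N_j(i)\ge K,\ \phi_j(i)>y)\le2e^{-K(y-x)^2/(8\bar v)}.$$
*The symmetric bound holds for lower deviations.*

*Proof.* Put $p=(x+y)/2$. The number of wins in the first $N$ pulls is at most $\#\{k\le N:U_{i,k}\le x\}$. By (9), it is below $pN$ for all $N\ge K$, except with probability $e^{-K\mathrm{kl}(p,x)}$. If $N\ge K$ and $w<pN$, then (8) is at most $\mathbb P(\mathrm{Bin}(N,y)\le pN)\le e^{-K\mathrm{kl}(p,y)}$. Both relative entropies are at least $(y-x)^2/(8\bar v)$. Exchanging wins and losses gives the symmetric bound. $\square$

Call a round *$(i,y)$-open* if every arm other than $i$ has a sample at most $y$.

**Lemma 4.** *Suppose all win probabilities of arm $i$ are at least $y\in(0,1)$. For integers $K\ge1$ and real $k>0$,*
$$\mathbb P_r\big(N_s(i)<K\text{, and at least }k\text{ rounds before }s\text{ are }(i,y)\text{-open}\big)\le C\Big(\frac K{(1-y)k}\Big)^{7/8},$$
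*where $C$ is an absolute constant.*

*Proof.* Let $Y_N=\#\{\ell\le N:U_{i,\ell}\le y\}$, and let $J_N$ be the $\mathrm{Bin}(N,y)$ distribution function evaluated at $Y_N$. Condition on all the variables $U$.

In an open round with $N_j(i)=N$, arm $i$ is pulled if its sample exceeds $y$. By (8), this has conditional probability at least $(1-y)J_N$. Only one pull can occur while $N_j(i)=N$, so the expected number of such rounds is at most $1/((1-y)J_N)$. By Markov's inequality and $\min\{1,a\}\le a^{7/8}$, it suffices to show that
$$\mathbb E\Big(\sum_{N<K}J_N^{-1}\Big)^{7/8}\le CK^{7/8}. \tag{11}$$

We have $J_0=1$. For $N\ge1$, put $h_N=N\,\mathrm{kl}(Y_N/N,y)$. By (10),
$$J_N^{-1}\le C(1+\sqrt{h_N})e^{h_N}.$$
Consider the blocks $I_\ell=\{N:(16/15)^\ell\le N<(16/15)^{\ell+1}\}$ for $\ell\ge0$. By (9), each nonempty block satisfies
$$\mathbb P\Big(\max_{N\in I_\ell}h_N\ge h\Big)\le2e^{-15h/16}.$$
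Since $7/8<15/16$, it follows that $\mathbb E\max_{N\in I_\ell}J_N^{-7/8}\le C$. By subadditivity of $a\mapsto a^{7/8}$, the left side of (11) is at most $1+C\sum_\ell(16/15)^{7(\ell+1)/8}$, summed over $\ell$ with $(16/15)^\ell<K$. This is at most $CK^{7/8}$. $\square$

*Proof of Proposition 1 for Thompson sampling.* Take $\eta=10^{-5}$. Let arm 1 be the best arm of $q$, and let $\sigma_q$ be the point mass on it. Put
$$\nu=\min\{\Delta,1-q_1\}\ge\omega,\qquad u=s\Delta\nu,\qquad b=1-q_1+\Delta\le1.$$
It suffices to prove $\mathbb P_r(a_s\ne1)\le Cu^{-3/4}$ when $u$ exceeds a constant. Here all constants depend only on $n$. Define
$$y_0=q_1-\Delta/2,\qquad y_\pm=q_1\pm2\eta\nu,\qquad K=\Big\lceil\frac{16\,b\log u}{\eta^2\Delta\nu}\Big\rceil.$$
Since $b\ge\Delta\nu$, we have $K\le Cbs(\log u)/u$. We may therefore assume that $nK\le s/8$.

*Step 1: few rounds have high samples.* Apply Lemma 3 to arm 1 on both sides, with deviation $\eta\nu$ and $\bar v=2(1-q_1)$, noting that $(1-q_1)\Delta\le b\nu$. Apply it to each $i\ne1$ with $x=q_1-3\Delta/4$, $y=y_0$ and $\bar v=b$. For every $j\le s$ we obtain
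$$\mathbb P_r\big(N_j(1)\ge K,\ \phi_j(1)\notin[y_-,y_+]\big)\le\frac4u,\qquad\mathbb P_r\big(N_j(i)\ge K,\ \phi_j(i)>y_0\big)\le\frac2u. \tag{12}$$

Call a round $j<s$ *high* if $a_j=1$ and $\phi_j(1)>y_+$, or if $a_j\ne1$ and $\phi_j(a_j)>y_0$. Let $\mathcal G$ be the event that at most $s/4$ rounds are high. At most $nK\le s/8$ rounds pull an arm with fewer than $K$ earlier pulls. By (12), the expected number of other high rounds is at most $4ns/u$. Thus $\mathbb P_r(\mathcal G^c)\le32n/u$.

*Step 2: the best arm's sample is rarely low.* On $\mathcal G\cap\{N_s(1)<K\}$, at least $s/2$ rounds are not high and do not pull arm 1. These rounds are $(1,y_0)$-open. Also $r_j(1)\ge y_0$ and $1-y_0\ge b/2$. Lemma 4 and Step 1 give
$$\mathbb P_r(\phi_s(1)<y_-)\le\frac Cu+C\Big(\frac K{bs}\Big)^{7/8}\le C\Big(\frac{\log u}u\Big)^{7/8}. \tag{13}$$

*Step 3: an inferior arm's sample is rarely high.* Fix $i\ne1$ and put
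$$\Delta_i=q_1-q_i,\qquad x_\pm=q_i\pm\eta\omega,\qquad\bar v=\max_{[x_-,y_+]}v,\qquad K_i=\lceil32\bar v\Delta_i^{-2}\log u\rceil.$$
Since $y_--x_+\ge\Delta_i/2$, Lemma 3 gives
$$\mathbb P_r(N_s(i)\ge K_i,\ \phi_s(i)>y_-)\le2/u. \tag{14}$$

To treat $N_s(i)<K_i$, we tilt the rewards of arm $i$ until Lemma 4 applies to it. Define $\tau>0$ by
$$e^\tau=\frac{y_+(1-x_-)}{x_-(1-y_+)}.$$
Let $\tilde r$ be obtained from $r$ by multiplying the odds of each $r_j(i)$ by $e^\tau$, leaving the other arms unchanged. Then $\tilde r_j(i)\ge y_+$.

Let $\Lambda$ be the density of $\mathbb P_{\tilde r}$ with respect to $\mathbb P_r$ on the rounds before $s$, samples included. If arm $i$ has $w$ wins in $N=N_s(i)$ pulls, then
$$\Lambda\ge e^{\tau w}(1-x_++x_+e^\tau)^{-N}.$$
On the other hand, (8) and the exponential Markov inequality give
$$\mathbb P_r(\phi_s(i)>y_-\mid\text{past})\le e^{\tau w}(1-y_-+y_-e^{-\tau})^{N+1}.$$
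Direct computation shows that
$$1-x_++x_+e^\tau=\frac{1-x_-}{1-y_+}(1+\alpha_1),\qquad1-y_-+y_-e^{-\tau}=\frac{1-y_+}{1-x_-}(1+\alpha_2),$$
where
$$\alpha_1=\frac{2\eta\omega(y_+-x_-)}{v(x_-)},\qquad\alpha_2=\frac{4\eta\nu(y_+-x_-)}{v(y_+)}.$$

We have $y_+-x_-\le2\Delta_i$, $v(x_-)\ge\omega/4$ and $v(y_+)\ge\nu/4$. Since $v$ is 1-Lipschitz, $\bar v$ exceeds each of $v(x_-)$ and $v(y_+)$ by at most $2\Delta_i$. Hence both $\omega\bar v/v(x_-)$ and $\nu\bar v/v(y_+)$ are at most $9\Delta_i$. It follows that $\alpha_1+\alpha_2\le108\eta\Delta_i^2/\bar v$. Also $\alpha_2\le16\eta\le1$.

If $N<K_i$, then $N(\alpha_1+\alpha_2)\le3456\eta\log u\le(\log u)/16$. Combining these estimates, on $\{N<K_i\}$ we have
$$\mathbb P_r(\phi_s(i)>y_-\mid\text{past})\le2u^{1/16}\,\frac{1-y_+}{1-x_-}\,\Lambda.$$

Every round that is not high is $(i,y_+)$-open. Integrating over $\mathcal G\cap\{N_s(i)<K_i\}$ and applying Lemma 4 to $\tilde r$, we get
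$$\begin{aligned}\mathbb P_r(\mathcal G,\ N_s(i)<K_i,\ \phi_s(i)>y_-)&\le2u^{1/16}\,\frac{1-y_+}{1-x_-}\,\mathbb P_{\tilde r}(\mathcal G,\ N_s(i)<K_i)\\&\le Cu^{1/16}\Big(\frac{K_i}{(1-x_-)s}\Big)^{7/8}.\end{aligned}$$
The last line uses $(1-y_+)/(1-x_-)\le1$.

Since $1-x_-\ge\max\{\bar v,\Delta\}$, we have $K_i/(1-x_-)\le33\Delta^{-2}\log u$. Also $s\Delta^2\ge u$. Together with (14) and Step 1, this gives
$$\mathbb P_r(\phi_s(i)>y_-)\le Cu^{-13/16}(\log u)^{7/8}. \tag{15}$$

Almost surely, $a_s\ne1$ implies that $\phi_s(1)<y_-$ or that $\phi_s(i)>y_-$ for some $i\ne1$. The bounds (13) and (15) therefore give $\mathbb P_r(a_s\ne1)\le Cu^{-3/4}$. $\square$

*Proof of Proposition 1 for $\varepsilon$-greedy.* Let $\alpha$ be the exploration probability, and take $\eta=1/4$. Let $\sigma_q$ mix the uniform distribution, with weight $\alpha$, and the point mass on the best arm.

Each $N_s(i)$ dominates a $\mathrm{Bin}(s,\alpha/n)$ variable. It is thus at least $\alpha s/(2n)$, except with probability $e^{-\alpha s/(8n)}$. By (9), once arm $i$ has that many pulls, its empirical mean stays at distance less than $\Delta/2$ from $q_i$, except with probability $2e^{-\alpha s\Delta^2/(16n)}$. Outside these exceptional events, $\sigma(z_s,\cdot)=\sigma_q$. Hence
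$$\mathbb E_r\|\sigma(z_s,\cdot)-\sigma_q\|\le3ne^{-\alpha s\Delta^2/(16n)}\le A(s\Delta\omega)^{-3/4}$$
for a suitable $A=A(n,\alpha)$. $\square$

### A.2. Lemma 2

We use the bracketing maximal inequality [16, Theorem 2.14.2], in the following form. Consider a class of events contained in an event $E$. Suppose that for each $x\in(0,1)$ it is covered by $\mathcal N(x)$ brackets $[E',E'']$ with $\mathbb P(E''\setminus E')\le x^2\mathbb P(E)$. Then, for $m$ independent samples, the expected supremum over the class of the absolute difference between frequency and probability is at most
$$C\sqrt{\mathbb P(E)/m}\int_0^1\sqrt{1+\log\mathcal N(x)}\,dx,$$
with $C$ universal.

Split each event in the definition of $\chi_t$ according to the agent's age $s\le t$. Let $E$ be the event that the age is $s$. Then $\mathbb P(E)\le\beta^s$, and on $E$ only the last $s$ profiles in $h$ matter.

Partition $S^s$ into at most $(C(s+1)/x^2)^{ns}$ cells of diameter at most $x^2/(4(1+sL))$, and choose a reference history in each. All histories in a cell produce the reference trajectory, unless one of the $s$ reward uniforms lies within $L$ times the diameter of the corresponding reference win probability. Given $E$, this exception has probability at most $x^2/2$.

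There are at most $(s+1)^{2n}$ states of age $s$. A quantile grid in each coordinate, with grid points treated as separate cells, covers the boxes by at most $(C/x^2)^{2n}$ brackets of $W$-mass at most $x^2/2$. Removing and adding the exceptional event gives brackets for our class, with
$$\log\mathcal N(x)\le C(s+1)\log\frac{s+2}x.$$
Here $C$ depends only on $n$ and $L$. Summing over ages,
$$\mathbb E\chi_t\le\frac C{\sqrt m}\sum_{s\ge0}(s+1)\beta^{s/2},$$
and the right side does not depend on $t$. $\square$
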